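\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\Fnc}{\mathcal{F}^{\mathrm{nc}}_L}
\newcommand{\Ft}{\mathcal{F}^{\mathrm{tied}}_L}
\newcommand{\Leff}{L_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\title{On the Gaussian Complexity of Neural\\ Networks with Collapsed Layers}
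\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been suggested that layers which exhibit neural collapse can be dropped from the
complexity of a deep network. We determine how far this is true. Consider $L$ collapsed ReLU
layers for $C$ classes, whose unit class centres have pairwise cosine $\rho\in[1/C,1/2]$, acting
on $m$ feature vectors within distance $\sigma$ of the centres. For $C\gtrsim\log L$ and
$m\ge CL$, we show that their worst-case Gaussian complexity is $C\sqrt{\Leff/m}$, where
$\Leff=\min\{\sigma^2L,\ \sigma\sqrt{\rho}\,L,\ \rho L^2\}$, up to logarithmic factors and an
additive $O(1/m)$. Collapse therefore discounts each layer by an explicit factor, but it does not
remove the dependence on depth. The upper bound holds at every width. The lower bound holds even
when the layers repeat a single orthogonal projection, so further alignment across layers cannot
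improve the rate.
\end{abstract}

\section{Introduction}

Deep classifiers usually have more parameters than training examples, so an account of their
generalization has to use some structure in the trained weights. One line of work uses their norms
\cite{bartlett2017,neyshabur2018,golowich2018}. Another uses their rank. Pinto, Rangamani and
Poggio \cite{pinto2024} bounded the Gaussian complexity of networks of depth $L$, width $h$, rank
$r$ and unit spectral norms by $O(C_1^LLr\sqrt{h/m})$, where $C_1$ is a universal constant.
Ledent, Alves and Lei \cite{ledent2025} then obtained a sample complexity of $\tilde O(hrL^2)$. A
recent theorem of Shamir \cite{shamir2026} gives $\tilde O(Lr^2/\epsilon^4)$ at accuracy
$\epsilon$, for scalar outputs and any width.

The top layers of a trained classifier often have much more structure than low rank. Under neural
collapse \cite{papyan2020,rangamani2023}, the features of each class gather around a centre, the
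centres form a regular simplex, and the weights align with their span. The relation between
collapse and generalization is debated \cite{hui2022,galanti2022}. In their Section~5, Pinto et
al.\ suggest that collapsed layers drop out of the complexity, leaving only the network below
them. Their argument uses a layer of rank one, which corresponds to two classes. Everything above
such a layer is a Lipschitz function of one variable, and these functions have low complexity at
any depth \cite{golowich2018}. They also ask whether other kinds of alignment across layers lead
to better bounds. With many classes the one-variable argument is not available, and none of the
bounds above distinguishes a collapsed layer from another layer with the same rank and norms.

\paragraph{Our contributions.} We compute the Gaussian complexity of a block of $L$ collapsed
layers. It depends on the spread $\sigma$ of the features around the class centres, and on the
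cosine $\rho$ between the centres before their mean is subtracted. The usual simplex condition does
not constrain $\rho$. Theorem~\ref{thm:main} gives upper and lower bounds of order
\begin{equation}\label{eq:law}
C\sqrt{\frac{\Leff}{m}},\qquad\text{where}\qquad
\Leff:=\min\big\{\sigma^2L,\ \sigma\sqrt{\rho}\,L,\ \rho L^2\big\}.
\end{equation}
The lower bound shows that collapsed layers cannot be dropped. For fixed $\sigma$ and $\rho$ it is
of order $\sqrt{LC^2/m}$, the parameter-counting rate for $L$ unconstrained $C\times C$ layers.
It is attained by layers that repeat one orthogonal projection, and it carries over to the uniform
generalization gap of the cross-entropy loss with a loss of a factor $\sqrt C$
(Corollary~\ref{cor:ce}). The upper bound shows what collapse does provide: each layer counts as at
most a fraction $\min\{\sigma^2,\sigma\sqrt\rho\}$ of a layer, regardless of width.

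\paragraph{Outline.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:class} defines
the class of collapsed networks. Section~\ref{sec:main} contains the main theorem and its proof.
Section~\ref{sec:discussion} compares it with earlier bounds and draws consequences.
Section~\ref{sec:conclusion} concludes and lists limitations.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Base settings.} As in \cite{pinto2024}, networks have no biases. The activation is the
ReLU, $\phi(t)=\max\{t,0\}$, applied coordinatewise. Since $\phi$ is positively homogeneous, we
normalize the spectral norms to one. We write $\|\cdot\|$ for the Euclidean norm of a vector,
$\|\cdot\|_2$ for the spectral norm of a matrix, $e_c$ for the standard basis, $\one$ for the
all-ones vector and $\one_{\mathsf A}$ for the indicator vector of a set $\mathsf A$. In $\R^C$ we
put $J=\one\one^\top$ and $\Pi=I-J/C$. Inequalities between vectors are entrywise. The symbols
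$\lesssim$, $\gtrsim$ and $O(\cdot)$ hide only universal constants.

\paragraph{Gaussian complexity.} We use the vector-valued definition adopted in \cite{pinto2024}.
For a class $\mathcal F$ of maps into $\R^C$ and a sample $S=(x_1,\dots,x_m)$,
\[
\Gh_S(\mathcal F)=\frac1m\,\E\sup_{f\in\mathcal F}\sum_{i=1}^m\ip{\gamma_i}{f(x_i)},
\]
where the $\gamma_i$ are independent standard Gaussian vectors in $\R^C$. We write $\avg$ for an
average over the sample, and $\|u\|_S^2=\avg\|u_i\|^2$ for a tuple $u=(u_1,\dots,u_m)$. The
classical Gaussian inequalities that we need are stated in Appendix~\ref{app:tools}.

\paragraph{Generalization.} Let $\epsilon_{\mathrm{gen}}(f)$ be the expected loss of $f$ minus its
training loss. Suppose the loss takes values in $[0,1]$ and is $\mathcal L$-Lipschitz in the output.
Then, with probability $1-\delta$, every $f\in\mathcal F$ satisfies
$\epsilon_{\mathrm{gen}}(f)\lesssim\mathcal L\,\Gh_S(\mathcal F)+\sqrt{\log(2/\delta)/m}$
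\cite{bartlett2002,maurer2016}.

\section{Collapsed Layers as a Function Class}\label{sec:class}

\paragraph{Class centres.} Suppose that $C$ nonnegative unit vectors form a simplex equiangular
tight frame once their mean is subtracted. They are then equidistant, so their Gram matrix is
\[
G=(1-\rho)I+\rho J
\]
for some $\rho\in[0,1)$. We assume $\rho\le1/2$ throughout. The eigenvalues of $G$ are
$s:=1-\rho+\rho C$, in the direction $\one$, and $1-\rho$. In particular
$\|G^{-1/2}\|_2\le\sqrt2$. A \emph{frame} is a nonnegative matrix $M$ with $C$ columns, any number
of rows, and $M^\top M=G$. Its columns $\mu_1,\dots,\mu_C$ are the class centres, and its rows
correspond to neurons. One example is
\begin{equation}\label{eq:sqrtG}
G^{1/2}=\sqrt{1-\rho}\,I+\theta_0J,\qquad \theta_0=\frac{\rho}{\sqrt s+\sqrt{1-\rho}}.
\end{equation}

\paragraph{Collapsed layers.} We call a weight matrix $W$ \emph{collapsed} with respect to a frame
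$M$ if
\[
\rank(W)\le C,\qquad \|W\|_2\le1,\qquad \|\phi(W\mu_c)\|=1\quad\text{for all }c .
\]
Thus $W$ transmits every centre at its full spectral norm. These conditions force the usual picture
of collapse: the rows of $W$ span the same space as the centres, the nonzero singular values are
equal, and the next centres again form a regular simplex.

\begin{lemma}[Form of a collapsed layer]\label{lem:form}
$W$ is collapsed with respect to $M$ if and only if $W=M'G^{-1}M^\top$ for some frame $M'$. In that
case $\phi(WM)=M'$.
\end{lemma}

\begin{proof}
If $W$ is collapsed, then $1=\|\phi(W\mu_c)\|\le\|W\mu_c\|\le1$. This forces $W\mu_c\ge0$ and
$W^\top W\mu_c=\mu_c$. Hence $M'=WM$ is a frame, and the row space of $W$ contains the range of $M$.
The rank bound makes the two spaces equal, so $W=WMG^{-1}M^\top$. The converse holds because
$MG^{-1/2}$ and $M'G^{-1/2}$ have orthonormal columns.
\end{proof}

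\paragraph{The function class.} To isolate the cost of the collapsed layers, we fix the network
below them. It supplies feature vectors $x$ and a frame $M_0$. Define
\[
\Fnc=\Big\{x\mapsto\Pi M_L^\top\phi\big(W_L\cdots\phi(W_1x)\cdots\big)\ \Big|\
W_\ell=M_\ell G^{-1}M_{\ell-1}^\top,\ \ M_1,\dots,M_L\text{ frames}\Big\}.
\]
The rows of the classifier $\Pi M_L^\top$ are the centres with their mean subtracted, as neural
collapse prescribes. This is a subclass of the class studied in \cite{pinto2024}, with depth $L+1$,
ranks at most $C$ and spectral norms at most one. We let $\Ft$ be the subclass with
$M_1=\dots=M_L$. There $W_2=\dots=W_L$ is a single orthogonal projection.

A sample is \emph{$\sigma$-collapsed} if every $x_i$ is nonnegative and lies within distance
$\sigma$ of a column of $M_0$. The layers are $1$-Lipschitz and map centres to centres, so the
features then stay within $\sigma$ of the centres at every layer.

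\paragraph{A description in dimension $C$.} Put $U_\ell=M_\ell G^{-1/2}$, so that
$U_\ell^\top U_\ell=I$ and $W_\ell=U_\ell U_{\ell-1}^\top$. A network in $\Fnc$ computes
\begin{equation}\label{eq:dyn}
z_0=U_0^\top x,\qquad z_\ell=T_\ell(z_{\ell-1}),\qquad f(x)=\Pi G^{1/2}z_L,
\end{equation}
where $T_\ell(z)=U_\ell^\top\phi(U_\ell z)=z+U_\ell^\top\phi(-U_\ell z)$. The maps $T_\ell$ and
$\Pi G^{1/2}$ are $1$-Lipschitz. Each layer projects onto an orthant and then onto a subspace, and
the next lemma is a standard property of such steps (see \cite{bauschke1996}).

\begin{lemma}[One layer]\label{lem:step}
Let $U^\top U=I$, $T(z)=U^\top\phi(Uz)$ and $v=\phi(-Uz)$. Then $\|\phi(-UT(z))\|\le\|v\|$, and for
every $w$,
\[
\|T(z)-w\|^2\le\|z-w\|^2-\|v\|^2-2\ip{v}{Uw}.
\]
\end{lemma}

\begin{proof}
The point $UT(z)$ is the closest point to $\phi(Uz)$ in the range of $U$. Its distance to the
orthant is therefore at most $\|Uz-\phi(Uz)\|=\|v\|$. For the second claim, expand
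$\|z-w+U^\top v\|^2$ and use $\ip{v}{Uz}=-\|v\|^2$ and $\|U^\top v\|\le\|v\|$.
\end{proof}

\section{Gaussian Complexity Bounds for Collapsed Layers}\label{sec:main}

In this section $1/C\le\rho\le1/2$, so that $\rho C\le s\le2\rho C$. Both bounds come from the
nonnegativity of frames. The squared Euclidean norms of the rows of a frame sum to $C$, while their
squared $\ell_1$ norms sum to $\one^\top G\one=Cs$. Informally, a layer has $C$ neurons of $\ell_1$
norm $\sqrt{\rho C}$. Moving one output coordinate by $\sigma/\sqrt C$ takes a weight of that size,
so a neuron can store about $C\min\{1,\sqrt\rho/\sigma\}$ such instructions. We prove three lemmas,
state the theorem, and then make this count rigorous in both directions.

\subsection{Completing a set of neurons to a frame}

The neurons in our construction must be extended to a frame by further neurons that do not
interfere with them. Define
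\[
\theta=\frac{\rho}{2+2\sqrt{1+\rho C/2}},\qquad A=I+\theta J .
\]
Direct computation gives $(1+\theta C)^2=1+\rho C/2$, as well as
\begin{equation}\label{eq:theta}
\tfrac15\sqrt{\rho/C}\le\theta\le\sqrt{\rho/C},\qquad\theta\le\theta_0,\qquad
A^{-1}=I-\eta J\quad\text{with}\quad\eta=\frac{\theta}{1+\theta C}\le\frac1C .
\end{equation}
The next proof uses Kaykobad's factorization of diagonally dominant matrices \cite{kaykobad1987}.

\begin{lemma}[Completion]\label{lem:complete}
Let $E$ be symmetric. Suppose that the diagonal entries of $A^{-1}EA^{-1}$ are at most $1/4$, and
that its other entries are at most $1/(8C)$ in absolute value. Then
$G-E=\sum_j(Au_j)(Au_j)^\top$ for at most $C^2$ vectors $u_j\ge0$.
\end{lemma}

\begin{proof}
We have $A^{-1}GA^{-1}=(1-\rho)I+\rho_1J$, where
\[
C\rho_1=\frac{s}{1+\rho C/2}-(1-\rho)\ge\frac{\rho C/2}{1+\rho C/2}\ge\frac13 .
\]
Thus $A^{-1}(G-E)A^{-1}$ is a positive multiple of $\one\one^\top$ plus the matrix
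$Z=(1-\rho)I+J/(8C)-A^{-1}EA^{-1}$. The diagonal entries of $Z$ are at least $1/4$, and the other
entries lie in $[0,1/(4C)]$. Hence all coefficients in
\[
Z=\sum_{c<c'}Z_{cc'}(e_c+e_{c'})(e_c+e_{c'})^\top
+\sum_c\Big(Z_{cc}-\sum_{c'\ne c}Z_{cc'}\Big)e_ce_c^\top
\]
are nonnegative. Multiplying by $A$ on both sides finishes the proof.
\end{proof}

\subsection{Random labels under linear constraints}

The network will store an array of real labels. We keep the labels from affecting the angles
between centres by imposing linear constraints on them. The next lemma shows that enough randomness
remains. It is in the spirit of Gaussian partial colouring arguments \cite{giannopoulos1997}.

\begin{lemma}[Labels in a subspace]\label{lem:labels}
Let $\mathcal E\subseteq\R^n$ be a subspace of dimension at least $n/2$. Let $\xi$ be a standard
Gaussian vector of $\mathcal E$, conditioned to lie in $K=[-1,1]^n$. Then $\E\|\xi\|^2\ge n/600$,
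and $\E e^{\ip u\xi}\le e^{\|u\|^2/2}$ for all $u\in\R^n$.
\end{lemma}

\begin{proof}
Let $X$ be standard Gaussian in $\mathcal E$, and let $u'$ be the projection of $u$ onto
$\mathcal E$. Completing the square and applying Anderson's inequality gives
\[
\E e^{\ip u\xi}=e^{\|u'\|^2/2}\,\frac{\Pr(X+u'\in K)}{\Pr(X\in K)}\le e^{\|u\|^2/2}.
\]
Let $X'$ be an independent standard Gaussian vector of $\mathcal E^\perp$. Anderson's inequality also
gives $\Pr(X\in K)\ge\Pr(X+X'\in K)\ge(2/3)^n$. On the other hand,
\[
\Pr(\|X\|^2\le n/200)\le e^{n/5}\,\E e^{-40\|X\|^2}\le e^{n/5}\,81^{-n/4}=(e^{1/5}/3)^n .
\]
Therefore $\Pr(\|\xi\|^2\le n/200)\le(e^{1/5}/2)^n\le2/3$.
\end{proof}

\subsection{Sparse approximation of one neuron}

Let $p\in\R^C$ be a probability vector, let $k\ge1$ be an integer, and put $\bar k=\min\{k,C\}$. The
\emph{$k$-rounding} $\hat p$ of $p$ moves each entry, independently and without bias, to one of the
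two adjacent multiples of $1/k$. Then $\Var(\hat p_c)\le p_c/k$, so
\begin{equation}\label{eq:round}
\E\|\hat p\|^2\le\|p\|^2+1/k .
\end{equation}
The expected number of nonzero entries of $\hat p$ is $\sum_c\min\{1,kp_c\}\le\bar k$. Put
$\lambda=5\sqrt{\log(8m)}$. We call a function \emph{$k$-simple} if it has the form
$a\mapsto\phi(-\ip ua-\tau)$, where $u\in\{0,1/k,\dots,1\}^C$ has at most $3\bar k$ nonzero entries
and $\tau\in\{0,\lambda/k\}$.

\begin{lemma}[Three error bounds]\label{lem:neuron}
Let $a_1,\dots,a_m\in\R^C$ have norm at most $5$, and let $\varphi(a)=\phi(-\ip pa)$. For every $k$
there is a $k$-simple function $\psi$ with
\[
\avg\big(\psi(a_i)-\varphi(a_i)\big)^2\le\delta_k:=\min\Big\{\avg\varphi(a_i)^2,\ \
\frac{2\lambda}{k}\avg\varphi(a_i),\ \ \frac3k\avg\sum_cp_ca_{ic}^2\Big\}.
\]
For $k=1$ one may take $\psi=0$.
\end{lemma}

\begin{proof}
It suffices to meet each of the three bounds separately. The function $\psi=0$ meets the first. For
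$k=1$ the first bound is the smallest, by $\varphi(a_i)\le5$ and Jensen's inequality.

By Hoeffding's inequality, $|\ip{\hat p-p}{a_i}|\le\lambda/k$ for all $i$, except with probability
at most $2m(8m)^{-2}<1/3$. By two applications of Markov's inequality, some outcome $u$ of $\hat p$
has this property, has at most $3\bar k$ nonzero entries, and satisfies
$\avg\ip{u-p}{a_i}^2\le\frac3k\avg\sum_cp_ca_{ic}^2$. Taking $\tau=0$ meets the third bound. Taking
$\tau=\lambda/k$ gives $0\le\varphi(a_i)-\psi(a_i)\le\min\{\varphi(a_i),2\lambda/k\}$, which meets
the second.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Gaussian complexity of collapsed layers]\label{thm:main}
Let $L\ge1$, $1/C\le\rho\le1/2$ and $0<\sigma\le2$, and let $\Leff$ be as in \eqref{eq:law}.
\begin{enumerate}
\item[(i)] Suppose that $C\ge112\log(8L)$ and $m\ge CL$, and take $M_0=G^{1/2}$. There is a
$\sigma$-collapsed sample $S$ of size $m$ with
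\[
\Gh_S(\Fnc)\ \ge\ \Gh_S(\Ft)\ \gtrsim\ C\sqrt{\frac{\Leff}{m}} .
\]
This remains true if the width is restricted to at most $2LC^2$.
\item[(ii)] For every frame $M_0$ and every $\sigma$-collapsed sample $S$ of any size $m$,
\[
\Gh_S(\Fnc)\ \lesssim\ C\sqrt{\frac{\Leff}{m}}\,\log^3(2mLC)+\frac1m .
\]
\end{enumerate}
\end{theorem}

There are three regimes. If $\sigma\le\sqrt\rho$, the rate is $\sigma C\sqrt{L/m}$ and the cosine
plays no role. If $\sigma>\sqrt\rho$, the rate is $\sqrt\rho\,CL/\sqrt m$, linear in the depth,
until $L$ reaches $\sigma/\sqrt\rho$. Beyond that depth it is $\sigma^{1/2}\rho^{1/4}C\sqrt{L/m}$.

\subsection{Detailed proof of Theorem~\ref{thm:main}(i)}

We view the neurons of a tied network as linear inequalities. Each sample point receives a nearby
target that depends on the labels. We design the inequalities so that every target satisfies all of
them, while each sample point violates some. Lemma~\ref{lem:step} then pushes each point toward its
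target.

\paragraph{Parameters.} Let $d$ be the power of two in $(C/14,C/7]$, and let $\F$ be the field with
$d$ elements. Put $t=\sigma/(5\sqrt\rho)$. Let $q$ be the largest power of two not exceeding
$\min\{L,1+t\}$, and let $N=4\lceil L/q\rceil$. The hypothesis gives $C>232$, so
\[
q\le1+\tfrac25\sqrt C\le d,\qquad 4L\le Nq\le8L\le e^{d/8}.
\]
Define
\[
\vartheta=\frac{\theta t}{3(1+t)},\qquad\alpha=q\vartheta,\qquad\alpha_0=\alpha+\vartheta t,
\qquad\beta=\alpha_0+\frac t{2d}.
\]
From $q\le1+t$, \eqref{eq:theta} and $\rho\ge1/C$ we obtain
\begin{equation}\label{eq:params}
\alpha+\alpha_0\le\theta t\le\frac{\sigma}{5\sqrt C},\qquad
\alpha\le\beta\le\frac{8\sigma}{5\sqrt C}.
\end{equation}

Let $V$ be the space $\F_2^{\log_2q}$ with its standard dot product. Fix an $\F_2$-linear surjection
$\pi:\F\to V$. For $o\in\F$ define $H_o(i)=\pi(oi)$, which is a universal hash family in the sense
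of \cite{carter1979}. We use two of its properties.
\begin{itemize}
\item[(H1)] If $i\ne i'$, then $H_o(i)=H_o(i')$ for exactly a fraction $1/q$ of the $o\in\F$.
\item[(H2)] If $u\in V$ is nonzero, then $o\mapsto u\cdot H_o$ is a bijection from $\F$ onto the
$\F_2$-linear functionals on $\F$.
\end{itemize}
Both hold because multiplication by a nonzero element permutes $\F$.

\paragraph{The sample.} Choose four disjoint sets of coordinates in $\R^C$, of total size $7d$,
indexed as
\[
\sI=\F,\qquad\sO=\F\times\{\pm1\},\qquad\sP=\{\text{affine maps }\F\to\F_2\},\qquad
\sQ=[d]\times\{0,1\}.
\]
For $i\in\sI$ let $\sP_i=\{\chi\in\sP:\chi(i)=1\}$, a set of size $d$. By the Gilbert--Varshamov
bound there are at least $e^{d/8}\ge N$ binary words of length $d$ at pairwise distance at least
$d/4$. The graphs of $N$ of them are sets $\sQ_1,\dots,\sQ_N\subset\sQ$ of size $d$ with
$|\sQ_g\setminus\sQ_{g'}|\ge d/4$ for $g\ne g'$. Fix $\sI_0\subset\sI$ of size $d/4$. For $g\in[N]$
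and $i\in\sI_0$, put
\[
a_{gi}=e_i+\beta\one_{\sP_i}+\beta\one_{\sQ_g}-\alpha_0\one_{\sO},\qquad x_{gi}=G^{1/2}a_{gi}.
\]
These $n_0=Nd/4$ points form a sample $S_0$. The entries of $a_{gi}-e_i$ sum to
$2d(\beta-\alpha_0)=t$. Every entry of $x_{gi}$ is therefore at least
$\theta_0(1+t)-\alpha_0\ge0$, by \eqref{eq:sqrtG}, \eqref{eq:theta} and \eqref{eq:params}. Moreover
\[
\|x_{gi}-G^{1/2}e_i\|^2\le2d(\beta^2+\alpha_0^2)+\rho t^2
\le\frac{\sigma^2}{25}\Big(\frac27\cdot65+1\Big)\le\sigma^2 .
\]
So $S_0$ is $\sigma$-collapsed. Since $U_0=I$, the recursion \eqref{eq:dyn} starts at $z_0=x_{gi}$.

\paragraph{The labels.} Call an array $\xi=(\xi_{gio})\in[-1,1]^{[N]\times\sI_0\times\F}$
\emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_g\xi_{gio}=0\quad\text{for all }i,o,\qquad\quad
\sum_{o:\,H_o(i)=H_o(i')}\xi_{gio}\,\xi_{gi'o}=0\quad\text{for all $g$ and }i\ne i'.
\end{equation}
We set $\xi_{gio}=0$ for $i\in\sI\setminus\sI_0$. The target of $a_{gi}$ is
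\[
a^*_{gi}=a_{gi}+\alpha\tilde\xi_{gi},\qquad\text{where}\qquad
\tilde\xi_{gi}=\sum_{(o,b)\in\sO}b\,\xi_{gio}\,e_{(o,b)} .
\]
Note that the entries of $\tilde\xi_{gi}$ sum to zero. Until the last step we fix an admissible
$\xi$.

\paragraph{The neurons.} Let $\Omega=[N]\times\F\times\{\pm1\}\times V\times\sP$, so that
$|\Omega|=4Nqd^2\le32Ld^2$. For $\omega=(g,o,b,v,\chi)\in\Omega$ define
\begin{align*}
p_\omega&=e_{(o,b)}+\frac8q\sum_{u\in V}e_{\chi+u\cdot(H_o+v)}+\frac8d\one_{\sQ\setminus\sQ_g},\\
r_\omega&=\underbrace{p_\omega+\vartheta\one}_{r'_\omega}
\ +\ \underbrace{\alpha\Big(\one_{H_o^{-1}(v)}-\frac1q\one_{\sI}\Big)}_{r''_\omega}
\ -\ \underbrace{\alpha b\sum_{i\in H_o^{-1}(v)}\xi_{gio}\,e_i}_{r'''_\omega}.
\end{align*}
Here $\chi+u\cdot(H_o+v)$ is an element of $\sP$, and $H_o^{-1}(v)$ is a subset of $\sI$. Since
$\vartheta=\alpha/q$, the entry of $r_\omega$ at $i\in\sI$ is $\alpha(1-b\,\xi_{gio})$ if
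$H_o(i)=v$, and zero otherwise. Hence $r_\omega\ge0$.

\paragraph{The neurons extend to a frame.} Let $\omega$ be uniform on $\Omega$. We first check that
the cross moments of $r'$, $r''$ and $r'''$ vanish.
\begin{itemize}
\item The vector $r''$ depends only on $(o,v)$ and has mean zero given $o$. Since $\chi$ is uniform,
$\E[r'\mid o,v]$ does not depend on $v$. So $\E[r'(r'')^\top]=0$.
\item Averaging over $b$ gives $\E[r''(r''')^\top]=0$.
\item In $\E[r'(r''')^\top]$, only the term $e_{(o,b)}$ of $r'$ survives averaging over $b$. Its
contribution vanishes by the first condition in \eqref{eq:adm}.
\end{itemize}
Next, $\E[r''(r'')^\top]$ is diagonal by (H1), and $\E[r'''(r''')^\top]$ is diagonal by the second
condition in \eqref{eq:adm}. Their sum is a diagonal matrix $D$ with entries in $[0,2\alpha^2]$.
Because the entries of $p_\omega$ sum to $17$, we get
\begin{equation}\label{eq:gram}
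A^{-1}\,\E[rr^\top]\,A^{-1}=\E\big[(p+\zeta\one)(p+\zeta\one)^\top\big]+A^{-1}DA^{-1},
\qquad\zeta=\frac{\vartheta-17\theta}{1+\theta C}.
\end{equation}

Each entry of $p$ is at most $8$ and has mean $O(1/C)$. We claim that the product of two distinct
entries has mean $O(1/C^2)$. If one of them is in $\sQ$, this holds because that entry is at most
$8/d$. Two entries in $\sO$ have product zero. For one entry in $\sO$ and one in $\sP$, note that
each $\chi+u\cdot(H_o+v)$ is uniform on $\sP$ given $(o,b,v)$. For two entries in $\sP$, only pairs
$u\ne u'$ contribute. The difference of the two corresponding affine maps has linear part
$(u+u')\cdot H_o$, which is uniform by (H2). So they equal a prescribed pair with probability at most
$1/(2d^2)$. This proves the claim.

We also have $|\zeta|\le17/C$, $\alpha^2\le1/C$ and $\eta\le1/C$. The matrix \eqref{eq:gram}
therefore has diagonal entries $O(1/C)$ and other entries $O(1/C^2)$. For a small universal constant
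$c_0>0$, Lemma~\ref{lem:complete} applies to $E=c_0C\,\E[rr^\top]$. Thus the vectors
\[
\sqrt{c_0C/|\Omega|}\;r_\omega\quad(\omega\in\Omega),\qquad\text{together with the }Au_j,
\]
are the rows of a frame $M$. Its width is at most $32Ld^2+C^2\le2LC^2$. Let $U=MG^{-1/2}$, and let
$f_\xi\in\Ft$ be the network with $M_1=\dots=M_L=M$.

\paragraph{Every target satisfies every inequality.} Fix $g\in[N]$ and $i\in\sI_0$. We show that
$Ma^*_{gi}\ge0$. By \eqref{eq:params}, $Aa^*_{gi}=a^*_{gi}+\theta(1+t)\one\ge0$, which handles the
rows $Au_j$. For $\omega=(g',o,b,v,\chi)$, the identity $\alpha_0=\alpha+\vartheta t$ gives
\begin{align*}
\ip{r_\omega}{a^*_{gi}}={}&-\alpha(1-b\,\xi_{gio})+\alpha(1-b\,\xi_{g'io})\,1\{H_o(i)=v\}\\
&+\frac{8\beta}q\,\big|\{u\in V:\chi(i)+u\cdot(H_o(i)+v)=1\}\big|
+\frac{8\beta}d\,|\sQ_g\setminus\sQ_{g'}| .
\end{align*}
Say that $\omega$ \emph{matches} $(g,i)$ if $g'=g$, $v=H_o(i)$ and $\chi(i)=0$. If it matches, both
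lines vanish. If it does not, the first line is at least $-2\alpha$ and the second is at least
$2\beta\ge2\alpha$. This proves $Ma^*_{gi}\ge0$. It also shows that
\begin{equation}\label{eq:violate}
\ip{r_\omega}{a_{gi}}=-\alpha b\,\xi_{gio}\qquad\text{whenever $\omega$ matches }(g,i).
\end{equation}

\paragraph{Every point moves toward its target.} Keep $(g,i)$ fixed and write
$\xi_{gi}=(\xi_{gio})_{o\in\F}$. For each $o$, let $\Omega_o$ be the set of the $d$ matching indices
that have this $o$ and $b=\operatorname{sign}\xi_{gio}$, with $b=1$ if $\xi_{gio}=0$. We combine the
violated inequalities into one:
\[
y=\frac1d\sum_o|\xi_{gio}|\sum_{\omega\in\Omega_o}r_\omega .
\]
By \eqref{eq:violate}, $\ip y{a_{gi}}=-\alpha\|\xi_{gi}\|^2$. By the Cauchy--Schwarz inequality,
every $z\in\R^C$ satisfies
\begin{equation}\label{eq:cs}
-\ip y{G^{-1/2}z}\le\|\xi_{gi}\|\sqrt{\frac{|\Omega|}{c_0Cd}}\;\|\phi(-Uz)\|
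\lesssim\sqrt L\,\|\xi_{gi}\|\,\|\phi(-Uz)\| .
\end{equation}
We claim that $\|G^{-1/2}y\|\lesssim\|\xi_{gi}\|$. We bound each part of $y$, using
$\sum_o|\xi_{gio}|\le\sqrt d\,\|\xi_{gi}\|$ and $\alpha\sqrt d\le1$.
\begin{itemize}
\item The terms $e_{(o,b)}$ contribute a vector of norm $\|\xi_{gi}\|$.
\item As $\omega$ ranges over $\Omega_o$, each $\chi+u\cdot(H_o+v)$ ranges over
$\sP\setminus\sP_i$. So the rest of $p_\omega$ averages to
$\frac8d(\one_{\sP\setminus\sP_i}+\one_{\sQ\setminus\sQ_g})$, and contributes norm at most
$8\sqrt2\,\|\xi_{gi}\|$.
\item After multiplication by $G^{-1/2}$, the terms $\vartheta\one$ contribute norm at most
$\vartheta\sqrt{dC/s}\,\|\xi_{gi}\|\le\|\xi_{gi}\|$.
\item The terms $r''_\omega$ contribute
$\frac\alpha q\sum_{u\ne0}\sum_o|\xi_{gio}|(-1)^{u\cdot H_o(i'-i)}$ at $i'\in\sI$. For each $u\ne0$
these signs form a $d\times d$ Hadamard matrix, by (H2). The norm is at most
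$\alpha\sqrt d\,\|\xi_{gi}\|$.
\item By the second condition in \eqref{eq:adm}, the terms $r'''_\omega$ contribute only
$-\alpha\|\xi_{gi}\|^2e_i$, whose norm is at most $\alpha\sqrt d\,\|\xi_{gi}\|$.
\end{itemize}
The claim follows from $\|G^{-1/2}\|_2\le\sqrt2$. Now let $z_0,\dots,z_L$ be the trajectory of
$x_{gi}$. The claim and \eqref{eq:cs} give
\begin{equation}\label{eq:far}
\alpha\|\xi_{gi}\|^2=\ip{G^{-1/2}y}{z_L-z_0}-\ip y{G^{-1/2}z_L}
\lesssim\|\xi_{gi}\|\big(\|z_L-z_0\|+\sqrt L\,\|\phi(-Uz_L)\|\big).
\end{equation}
The point $z^*=G^{1/2}a^*_{gi}$ satisfies $Uz^*\ge0$. Applying both parts of Lemma~\ref{lem:step} at
each layer yields $\|z_0-z^*\|^2-\|z_L-z^*\|^2\ge L\|\phi(-Uz_L)\|^2$. Together with
\eqref{eq:far}, this gives
\[
2\ip{z_L-z_0}{z^*-z_0}=\|z_L-z_0\|^2+\|z_0-z^*\|^2-\|z_L-z^*\|^2\gtrsim\alpha^2\|\xi_{gi}\|^2 .
\]
Finally, $z^*-z_0=\alpha G^{1/2}\tilde\xi_{gi}$ and $\Pi\tilde\xi_{gi}=\tilde\xi_{gi}$. Hence
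\begin{equation}\label{eq:corr}
\ip{f_\xi(x_{gi})-\Pi G^{1/2}x_{gi}}{\tilde\xi_{gi}}\gtrsim\alpha\|\xi_{gi}\|^2 .
\end{equation}

\paragraph{From labels to Gaussian complexity.} We draw the slices
$(\xi_{gio})_{g,o}\in\R^{Nd}$ one value of $i\in\sI_0$ at a time. Given the earlier slices,
\eqref{eq:adm} imposes at most $d+Nd/4\le Nd/2$ homogeneous linear conditions on the next one. We
draw it from the resulting subspace as in Lemma~\ref{lem:labels}. The array $\xi$ is admissible and
$\E\|\xi\|^2\gtrsim Nd^2$. Conditioning successively gives $\E e^{\ip u\xi}\le e^{\|u\|^2/2}$ for all
$u$. The linear map $\xi\mapsto\tilde\xi=(\tilde\xi_{gi})_{g,i}$ has norm $\sqrt2$, so
$\E e^{\ip u{\tilde\xi}}\le e^{\|u\|^2}$.

Subtracting a fixed function from a class does not change its Gaussian complexity. Talagrand's
comparison inequality and \eqref{eq:corr} therefore give
\[
n_0\,\Gh_{S_0}(\Ft)\gtrsim\E\sup_{f\in\Ft}\sum_{g,i}\ip{f(x_{gi})-\Pi G^{1/2}x_{gi}}{\tilde\xi_{gi}}
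\gtrsim\alpha Nd^2 .
\]
Substituting the parameters, we obtain
\begin{equation}\label{eq:base}
\sqrt{n_0}\;\Gh_{S_0}(\Ft)\gtrsim\vartheta\,C^{3/2}\sqrt{qL}
\gtrsim\frac{Ct}{1+t}\sqrt{\rho L\min\{L,1+t\}}\gtrsim C\sqrt{\Leff}.
\end{equation}
For the last step, the third expression is $\gtrsim C\sigma\sqrt L$ when $t\le1$, and it is
$\gtrsim C\sqrt{\min\{\rho L^2,\sigma\sqrt\rho L\}}$ when $t\ge1$.

Since $m\ge CL\ge n_0$, we can form $S$ by repeating each point of $S_0$ exactly
$\lfloor m/n_0\rfloor$ times and filling the remaining places with centres. By Jensen's inequality
the extra points do not decrease the expected supremum. Adding up the Gaussian vectors of repeated
points gives $m\,\Gh_S(\Ft)\ge\sqrt{\lfloor m/n_0\rfloor}\,n_0\,\Gh_{S_0}(\Ft)$. Part (i) now follows
from \eqref{eq:base}.\qed

\subsection{Detailed proof of Theorem~\ref{thm:main}(ii)}

We replace each network by a short random description, as in Daniely and Granot
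\cite{daniely2019}. Following Shamir \cite{shamir2026}, we charge the variance of each layer to a
quantity that telescopes over depth. Shamir uses the squared norm of the features. We use the
squared distance to a point inside the cone spanned by the centres, which also controls a weighted
$\ell_1$ norm of the negative preactivations. Each neuron is sampled at several resolutions, as in
multilevel Monte Carlo \cite{giles2008}.

\paragraph{Setup.} Put $\Lambda=\log(2mLC)$. We will show that, for $1/(mC)\le\epsilon\le\sigma$,
the covering numbers of $\Fnc$ in the norm $\|\cdot\|_S$ satisfy
\begin{equation}\label{eq:entropy}
\log\mathcal N(5\epsilon)\lesssim\Lambda^4C^2\Leff/\epsilon^2 .
\end{equation}
Let $k_*$ be the least power of two with $13C^2/\sqrt{k_*}\le\epsilon^2/(40L)$, and put
\[
B=\frac{720\lambda\log_2(2k_*)}{\epsilon^2},\qquad
\Gamma=\frac{C\Leff}L=\min\{C\sigma^2,\ C\sigma\sqrt\rho,\ \rho CL\}.
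\]
Then $\log k_*\lesssim\Lambda$ and $B\sigma^2\ge1$. Also $\sigma^2s\le8\Gamma$, because
$s\le2\rho C$ and $\sigma\le2$.

Fix a network, and let $z_\ell=(z_{\ell,i})_{i\le m}$ be its states \eqref{eq:dyn} on $S$. Each
$z_{\ell,i}$ lies in the ball of radius $3$. We construct random states $\tilde z_{\ell,i}$ in the
same ball, starting from $\tilde z_0=z_0$. Maps act on such tuples point by point.

\paragraph{Compressing one layer.} Condition on $\tilde z_{\ell-1}$ and put
$a_i=G^{-1/2}\tilde z_{\ell-1,i}$, so that $\|a_i\|\le5$. Write the nonzero rows of $M_\ell$ as
$n_jp_j$, where $n_j>0$ and $p_j$ is a probability vector. The identity $M_\ell^\top M_\ell=G$ gives
\begin{equation}\label{eq:rows}
\sum_jn_j^2\|p_j\|^2=C,\qquad\sum_jn_j^2p_j=s\one,\qquad\sum_jn_j^2=Cs .
\end{equation}
With $\varphi_j(a)=\phi(-\ip{p_j}a)$, the true layer acts by
\[
T_\ell(\tilde z_{\ell-1,i})=\tilde z_{\ell-1,i}+\sum_jn_j^2\,\varphi_j(a_i)\,G^{-1/2}p_j .
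\]
Let $\psi_{j,k}$ and $\delta_{j,k}$ be given by Lemma~\ref{lem:neuron} for $p_j$, with
$\psi_{j,1}=0$. For $k=2,4,\dots,k_*$ put $D_{j,k}=\psi_{j,k}-\psi_{j,k/2}$. Since
$\delta_{j,k/2}\le2\delta_{j,k}$, we have $\avg D_{j,k}(a_i)^2\le6\delta_{j,k}$.

Let $\nu_j=\lceil B(\sigma^2+\Gamma\|p_j\|^2)\rceil$. Independently for each pair $(j,k)$, draw a
Poisson number of \emph{atoms}, with mean $n_j^2\nu_j/\bar k$. Each atom is a function
\[
a\mapsto\frac{\bar k}{\nu_j}\,D_{j,k}(a)\,G^{-1/2}\hat p,
\]
where $\hat p$ is a fresh $k$-rounding of $p_j$. Let $\hat z_i$ be $\tilde z_{\ell-1,i}$ plus the sum
of all atoms evaluated at $a_i$. Let $\tilde z_{\ell,i}$ be the projection of $\hat z_i$ onto the
ball of radius $3$.

\paragraph{Bias and variance.} In $\E\hat z$ the sum over $k$ telescopes, leaving $\psi_{j,k_*}$ in
place of $\varphi_j$. Since $\delta_{j,k_*}\le75/k_*$ and $s\le C$,
\begin{equation}\label{eq:bias}
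\|\E\hat z-T_\ell(\tilde z_{\ell-1})\|_S\le\sqrt2\,Cs\sqrt{75/k_*}\le\frac{\epsilon^2}{40L}.
\end{equation}
Define
\[
X=\avg\sum_jn_j^2\varphi_j(a_i)^2,\qquad Y=\avg\sum_jn_j^2\varphi_j(a_i),\qquad
\Delta_\ell=X+\frac{\sigma Y}{C\sqrt\rho}.
\]
Lemma~\ref{lem:neuron} and \eqref{eq:rows} give
$\sum_jn_j^2\,\bar k\,\delta_{j,k}\le\min\{CX,\,2\lambda Y,\,75s\}$ for each $k$. These three terms
correspond to the three terms of $\Gamma$. Whichever term attains the minimum in $\Gamma$, we get
\[
\frac1\Gamma\sum_jn_j^2\,\bar k\,\delta_{j,k}
\le\frac X{\sigma^2}+\frac{2\lambda Y}{C\sigma\sqrt\rho}+\frac{150}L .
\]
The variance of a compound Poisson sum is its rate times the second moment of one term. Using
\eqref{eq:round}, and then $\nu_j\ge B\sigma^2$ and $\nu_j\ge B\Gamma\|p_j\|^2$, we find
\begin{align}
\E\|\hat z-\E\hat z\|_S^2
&\le12\sum_{j,k}\frac{n_j^2\,\bar k}{\nu_j}\Big(\frac1k+\|p_j\|^2\Big)\delta_{j,k}
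\le\frac{12}B\sum_k\Big(\frac X{\sigma^2}+\frac1\Gamma\sum_jn_j^2\,\bar k\,\delta_{j,k}\Big)
\notag\\
&\le\frac{360\lambda\log_2(2k_*)}B\Big(\frac{\Delta_\ell}{\sigma^2}+\frac1L\Big)
=\frac{\epsilon^2}2\Big(\frac{\Delta_\ell}{\sigma^2}+\frac1L\Big).\label{eq:var}
\end{align}
Let $u$ be any fixed tuple of points in the ball of radius $3$. The projection does not increase the
distance to $u$, and $\|T_\ell(\tilde z_{\ell-1})-u\|_S\le6$. So \eqref{eq:bias} and \eqref{eq:var}
imply
\begin{equation}\label{eq:rec}
\E\big[\|\tilde z_\ell-u\|_S^2\,\big|\,\tilde z_{\ell-1}\big]
\le\|T_\ell(\tilde z_{\ell-1})-u\|_S^2+\frac{\epsilon^2}{2\sigma^2}\Delta_\ell+\frac{\epsilon^2}L .
\end{equation}

\paragraph{Summing over the layers.} Let $c(i)$ be a class whose centre is within $\sigma$ of $x_i$,
and put
\[
w_i=G^{1/2}e_{c(i)}+\sigma\one/\sqrt C .
\]
Then $\|w_i\|\le3$ and $\|z_0-w\|_S\le2\sigma$. The $j$th entry of $U_\ell w_i$ is at least
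$\sigma n_j/\sqrt{sC}$, and $\sqrt{sC}\le2C\sqrt\rho$. Lemma~\ref{lem:step} therefore gives
\[
\|T_\ell(\tilde z_{\ell-1})-w\|_S^2\le\|\tilde z_{\ell-1}-w\|_S^2-\Delta_\ell .
\]
Take $u=w$ in \eqref{eq:rec}, use $\epsilon\le\sigma$, and sum over $\ell$. This yields
$\sum_\ell\E\Delta_\ell\le2(4\sigma^2+\epsilon^2)\le10\sigma^2$. Next take
$u=z_\ell=T_\ell(z_{\ell-1})$ in \eqref{eq:rec}. Since $T_\ell$ is $1$-Lipschitz, summing again gives
\begin{equation}\label{eq:err}
\E\|\tilde z_L-z_L\|_S^2\le\frac{\epsilon^2}{2\sigma^2}\sum_\ell\E\Delta_\ell+\epsilon^2
\le6\epsilon^2 .
\end{equation}

\paragraph{Counting descriptions.} Given $z_0$, the list of atoms determines $\tilde z_L$. An atom is
specified by the integers $\ell$, $k$ and $\nu_j$, two simple functions, and the nonzero entries of
$\hat p$. The index $j$ is not needed. All integers involved are bounded by a fixed power of $2mLC$,
so an atom at resolution $k$ takes $O(\bar k\Lambda)$ bits in expectation. By \eqref{eq:rows}, each
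layer satisfies
\[
\sum_jn_j^2\nu_j\le2B(\sigma^2Cs+\Gamma C)\le18B\Gamma C .
\]
There are $L$ layers and $O(\Lambda)$ resolutions. The expected length of the list is therefore
$O(\Lambda^2LB\Gamma C)=O(\Lambda^4C^2\Leff/\epsilon^2)$ bits. By Markov's inequality and
\eqref{eq:err}, some outcome has at most three times the expected length and satisfies
$\|\tilde z_L-z_L\|_S\le5\epsilon$. Since $\Pi G^{1/2}$ is $1$-Lipschitz, this proves
\eqref{eq:entropy}.

\paragraph{Chaining.} Every $f\in\Fnc$ has $\|f(x_i)-\Pi Ge_{c(i)}\|\le\sigma$, so
$\mathcal N(\epsilon)=1$ for $\epsilon\ge\sigma$. Dudley's inequality with $\epsilon_0=5/(mC)$,
together with \eqref{eq:entropy}, gives $\Gh_S(\Fnc)\lesssim1/m+\Lambda^3C\sqrt{\Leff/m}$.\qed

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with existing bounds.} Table~\ref{tab:compare} evaluates earlier results on
$\Fnc$. None of them depends on $\sigma$ or $\rho$. Among them, only Shamir's is both independent of
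the width and polynomial in the depth, and its rate is $m^{-1/4}$. On collapsed layers,
Theorem~\ref{thm:main}(ii) gives the rate $m^{-1/2}$ and replaces $L$ by $\Leff$. In the other
direction, the lower bounds of \cite{bartlett2017,golowich2018} do not grow with depth when the
spectral norms equal one. Theorem~\ref{thm:main}(i), with constant $\sigma$ and $\rho$, shows that no
width-independent bound for the class of \cite{pinto2024} can be smaller than order $r\sqrt{L/m}$
once $r\gtrsim\log L$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Source & Type & Bound on $\Fnc$\\
\midrule
Golowich et al.\ \cite{golowich2018} & upper & $\sqrt{LC^L/m}$\\
Bartlett et al.\ \cite{bartlett2017}, Neyshabur et al.\ \cite{neyshabur2018} & upper &
$\sqrt{L^3Ch/m}$\\
Pinto et al.\ \cite{pinto2024} & upper & $C_1^LLC\sqrt{h/m}$\\
Ledent et al.\ \cite{ledent2025} & upper & $\sqrt{L^2Ch/m}$\\
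Shamir \cite{shamir2026} & upper & $(LC^2/m)^{1/4}$\\
Theorem~\ref{thm:main} & upper and lower & $C\sqrt{\Leff/m}$\\
\bottomrule
\end{tabular}
\caption{Bounds for $L$ collapsed layers of width $h$, with logarithms omitted. The bound of Pinto
et al.\ and ours concern vector-valued Gaussian complexity. The others concern scalar outputs or
Lipschitz losses, which that quantity controls. The earlier bounds apply to larger classes than
ours.}
\label{tab:compare}
\end{table}

\paragraph{When collapsed layers can be dropped.} If $\sigma=0$, all networks in $\Fnc$ agree on the
sample and the complexity is zero. The same holds for every $\sigma$ when the centres are orthogonal,
which is the form of deep collapse studied in \cite{sukenik2023}. More generally, the block does
almost nothing when $\rho\ll1/C$. This explains the range of $\rho$ in Theorem~\ref{thm:main}.

\begin{proposition}[Nearly orthogonal centres]\label{prop:orth}
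Let $0\le\rho\le1/2$. For every $L$, every $f\in\Fnc$ and every $x\ge0$, we have
$\|f(x)-\Pi M_0^\top x\|\le4\rho C\|x\|$.
\end{proposition}

\begin{proof}
Let $w=Gz_0/(1-\rho)$. Then $U_\ell w=M_\ell M_0^\top x/(1-\rho)\ge0$ for every $\ell$, so
Lemma~\ref{lem:step} gives $\|z_L-w\|\le\|z_0-w\|$. Also $w-z_0=\rho Jz_0/(1-\rho)$ has norm at most
$2\rho C\|x\|$. It remains to note that $f(x)-\Pi M_0^\top x=\Pi G^{1/2}(z_L-z_0)$.
\end{proof}

A small number of classes also limits the effect of depth. Rounding $z_0$ to an $\epsilon$-net of the
ball of radius $3$ gives $\Gh_S(\Fnc)\le\sqrt C\,\big(\epsilon+3\sqrt{(1+6/\epsilon)^C/m}\big)$ for
every $L$. For constant $\sigma$ and $\rho$ and for $m=CL$, our lower bound is of order $\sqrt C$. So
a hypothesis of the form $C\gtrsim\log L$ is necessary in Theorem~\ref{thm:main}(i).

\paragraph{Further alignment does not help.} In $\Ft$, consecutive collapsed layers share their
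singular subspaces and satisfy $W_{\ell+1}^\top W_{\ell+1}=W_\ell W_\ell^\top$. From the second layer
on they are also symmetric, idempotent and equal. Yet $\Ft$ has the same worst-case rate as $\Fnc$.
Hence no alignment condition that these networks satisfy can improve Theorem~\ref{thm:main}(ii) by
more than logarithmic factors and the additive term. For width-independent bounds and for such
conditions, this answers the question of \cite{pinto2024} in the negative.

\paragraph{Depth enters the generalization gap.} The growth with depth is not an artifact of
measuring complexity with Gaussian vectors. The following consequence is proved in
Appendix~\ref{app:ce}.

\begin{corollary}[Cross-entropy loss]\label{cor:ce}
Let $C,L,\rho,\sigma$ be as in Theorem~\ref{thm:main}(i), and let $0<\kappa\le1$. Draw $x_{gi}$
uniformly from $S_0$. Give it the label $i$ with probability $1-\kappa$, and a uniformly random label
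otherwise. For the cross-entropy loss and i.i.d.\ samples of size $m$,
\[
\lim_{m\to\infty}\sqrt m\;\E\sup_{f\in\Ft}\epsilon_{\mathrm{gen}}(f)\gtrsim\sqrt{\kappa\,C\Leff}.
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithms, how much neural collapse reduces the Gaussian complexity of the
layers in which it occurs. The depth $L$ is replaced by
$\min\{\sigma^2L,\sigma\sqrt\rho\,L,\rho L^2\}$. The suggestion that collapsed layers can be dropped
is correct when the features collapse exactly or the centres are orthogonal. It fails for fixed
positive spread and cosine when there are many classes, even if the layers are tied. The result also
identifies the cosine between uncentred class centres as a quantity worth measuring in experiments on
collapse.

\paragraph{Limitations.} The two bounds differ by a cubed logarithm and an additive $1/m$, and we do
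not determine the sharp rate for $0<\rho<1/C$ or $\rho>1/2$. Our model has no biases, so the hidden
layers carry the mean of the centres and have rank $C$; only the classifier has rank $C-1$. The
centres need only be within $\sigma$ of the features, and are not required to equal their empirical
means. The lower bound is a worst-case statement at width up to $2LC^2$, and says nothing about which
network training selects. It concerns the outputs and the cross-entropy loss, since for small
$\sigma$ all networks in the class predict the same labels. Finally, Corollary~\ref{cor:ce} is
smaller than the Gaussian complexity by a factor $\sqrt{C/\kappa}$.

\appendix

\section{Classical Gaussian inequalities}\label{app:tools}

The first result is from \cite{anderson1955}. For the others, see Chapters~7 and~8 of
\cite{vershynin2018}.

\paragraph{Anderson's inequality.} Let $X$ be a centred Gaussian vector in $\R^n$, possibly
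degenerate, and let $K$ be closed, convex and symmetric about the origin. Then
$\Pr(X+w\in K)\le\Pr(X\in K)$ for every $w\in\R^n$.

\paragraph{Talagrand's comparison inequality.} Let $\xi$ be a random vector in $\R^n$ with
$\E e^{\ip u\xi}\le e^{\|u\|^2}$ for all $u$, and let $\gamma$ be standard Gaussian. For every
bounded $T\subset\R^n$, we have $\E\sup_{u\in T}\ip\xi u\lesssim\E\sup_{u\in T}\ip\gamma u$.

\paragraph{The Sudakov--Fernique inequality.} If two separable centred Gaussian processes satisfy
$\E(X_f-X_{f'})^2\ge\E(Y_f-Y_{f'})^2$ for all $f,f'$, then $\E\sup_fX_f\ge\E\sup_fY_f$.

\paragraph{Dudley's inequality.} Let $\mathcal F$ be a class of maps into $\R^C$, with covering
numbers $\mathcal N(\epsilon)$ in the norm $\|\cdot\|_S$. Stopping the chaining at any scale
$\epsilon_0>0$ gives
\[
\Gh_S(\mathcal F)\lesssim\epsilon_0\sqrt C
+\frac1{\sqrt m}\int_{\epsilon_0}^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon .
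\]

\section{Proof of Corollary~\ref{cor:ce}}\label{app:ce}

The loss of $f$ is $\ell_f(x,y)=\log\sum_ce^{f_c(x)}-f_y(x)$. The distribution has finite support,
and the losses are uniformly bounded on it. So $\sqrt m\sup_f\epsilon_{\mathrm{gen}}(f)$ is a
Lipschitz function of the centred and rescaled vector of empirical frequencies. That vector converges
in distribution to a Gaussian and has bounded second moments. The limit in the corollary therefore
exists and equals $\E\sup_fX_f$, where $X$ is a centred Gaussian process with
$\E(X_f-X_{f'})^2=\Var(\ell_f-\ell_{f'})$.

Given $x$, the first term of the loss is constant, and the law of $y$ is a mixture in which the
uniform distribution has weight $\kappa$. The entries of every output $f(x)$ sum to zero. The law of
total variance then gives
\[
\Var(\ell_f-\ell_{f'})\ge\E\,\Var\big(f_y(x)-f'_y(x)\,\big|\,x\big)
\ge\frac{\kappa}{n_0C}\sum_{x\in S_0}\|f(x)-f'(x)\|^2 .
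\]
Apply the Sudakov--Fernique inequality with
$Y_f=\sqrt{\kappa/(n_0C)}\sum_{x\in S_0}\ip{\gamma_x}{f(x)}$. By \eqref{eq:base},
\[
\E\sup_fX_f\ge\sqrt{\kappa n_0/C}\;\Gh_{S_0}(\Ft)\gtrsim\sqrt{\kappa\,C\Leff},
\]
as claimed.\qed

\end{document}
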